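# The Price of Pick-to-Learn for Consistent Algorithms: One Selection Rule and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn (P2L) certifies a model by counting the examples picked to train it. It leaves the selection rule to the user, and guarantees neither a small count nor a particular model. We settle both points, in the worst case, for *consistent* algorithms whose solution on any part of the data is determined by at most $k$ examples. Hard-margin SVM and scenario programs are of this type. A single randomized rule returns exactly the model trained on all $N$ examples, after at most $1+2k^2\lceil\log_2N\rceil$ picks in expectation. This is optimal up to a constant for large $N\ge k^5$ and $k\ge7$: on a linear program with i.i.d. constraints, every rule and inner algorithm needs order $k^2\ln N$ picks in the absence of pretraining. For separable linear classification in dimension $d\ge3$, with arbitrary output classifiers, no pretraining and $N/d$ large, the optimal count is $\Theta(d\ln(N/d))$. We also show that the factor $k^2$ is unavoidable for any preferent and non-associative compression that preserves the model, and that the cost of removing degeneracy from an LP-type problem is not bounded by any function of its dimension.

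## 1 Introduction

A compression bound turns the size of a small informative subset of the data into a guarantee on the risk. Paccagnan, Campi & Garatti (2023) showed how to obtain such a subset from any learning algorithm. Their meta-algorithm, P2L, ranks the unused examples, picks the top one, retrains, and stops when the model suits all remaining examples. The resulting compression is *preferent* and *non-associative*, so the theory of Campi & Garatti (2023) applies. Bounds under preference are tight as functions of the compression size (Paccagnan & Tirlea, 2026). The value of P2L therefore depends on how many examples it picks and on which model it returns.

The original paper leaves these questions open. It regards the selection rule as a problem-dependent choice outside the theory. Its Appendix C examines inner algorithms that already compress, namely SVM and SVR, and observes that P2L recovers their model with few additional examples. Is there one rule that always does so? How many additional examples are unavoidable?

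We answer these questions for consistent algorithms with support number at most $k$ (Definition 2.2). Give each example a random *patience*, and pick it once the model has failed on it that many times. This rule returns the full-data model after $O(k^2\ln N)$ expected picks on every dataset (Theorem 4.1). In particular, P2L can reproduce every preferent and non-associative compression of size $k$ at this cost, which is a converse to the two structural lemmas of the original paper.

For $k\ge7$ and large $N\ge k^5$, no rule does better without pretraining, even if it is designed for the problem and may return a different model (Theorem 4.2). The P2L certificate can thus exceed the one available directly by a factor of order $k\ln N$. The logarithm is needed even for linear classification in the plane (Theorem 5.1).

The closest algorithm is that of Clarkson (1995), extended to violator spaces by Gärtner et al. (2008). It doubles the weights of violated constraints and draws $O(k^2)$ fresh constraints in each of $O(k\ln N)$ rounds, for a total of $O(k^3\ln N)$. We combine its doubling with fixed random thresholds, as used in online rounding (Alon et al., 2006). A leave-one-out argument in the spirit of Gärtner & Welzl (2001), applied to the entire adaptive run, then saves a factor $k$. For halfspaces on a *known finite domain* of $n$ points, Braverman et al. (2021) obtain a protocol with $\tilde O(d^2\ln n)$ bits by other means.

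The closest lower bounds concern communication. Kane et al. (2019) and Assadi et al. (2019) use recursive planar constructions to get nearly logarithmic bounds, and our geometry follows their idea. The $\Omega(d\ln(n/d))$ bound of Braverman et al. (2021) counts bits, whereas a pick transmits a whole example. We introduce an argument specific to total orders, which gives the full logarithm and adds up over independent blocks. The factor $k^2$ comes from the classical AND-of-ORs pattern in query complexity.

Our last results concern degeneracy. Matoušek & Škovroň (2007) and Matoušek (2009) showed that removing it from an LP-type problem may multiply the dimension by $1+\epsilon$ and by $2$, respectively. The latter also obtained an unbounded increase in a relaxed model that allows the value $-\infty$. To our knowledge, it was open whether the increase is bounded in the standard model. We show that it is not, even in dimension two (Theorem 6.2).

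**Structure of the paper.** Section 2 gives the definitions, Section 3 the rule, and Section 4 the main results. Sections 5 and 6 treat linear classification and degeneracy. All proofs are in Appendices A–C.

## 2 Mathematical Preliminaries

A dataset $D=\{z_1,\dots,z_N\}$ is a multiset of examples from $\mathcal Z$. We identify its sub-multisets with sets of indices. Each hypothesis $h\in\mathcal H$ has a set $V(h)\subseteq\mathcal Z$ of *violators*, the examples for which it is inappropriate. Its risk is $R(h)=\mathbb P\{z\in V(h)\}$. Measurability is assumed throughout.

**Definition 2.1 (P2L instance).** The examples receive i.i.d. *marks*, independent of the data. An instance specifies the law of the marks and, for each list $T$ of marked examples:

- a hypothesis $h_T$, the output of the inner algorithm;
- a total order $\le_T$ on the marked examples and a symbol Stop, in which all violators of $h_T$ lie above Stop.

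Starting from the empty list, P2L selects the maximum among Stop and the unpicked examples. If this is an example, it is appended to $T$. If it is Stop, P2L returns $(h_T,T)$. An instance may depend on $N$, on the problem and on an independent seed. It is not pretrained on data.

Orders that depend on the list appear in Paccagnan et al. (2025). They fit the original framework by taking the list itself as the hypothesis. Theorem 4.2 of Paccagnan et al. (2023) then gives, for i.i.d. data,

$$\mathbb P\{R(h_T)\le\bar\varepsilon(|T|,\delta)\}\ge1-\delta,\tag{1}$$

where $\bar\varepsilon$ is an explicit function with $\bar\varepsilon(|T|,\delta)\ge|T|/N$. A lower bound on $|T|$ is therefore a lower bound on this certificate.

**Definition 2.2 (Consistency).** An algorithm $L$, mapping multisets to hypotheses, is *consistent on $D$* if, for all $S\subseteq S'\subseteq D$,

$$L(S')=L(S)\iff\text{no example of }S'\setminus S\text{ violates }L(S).\tag{2}$$

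It has *support number at most $k$* if every $S\subseteq D$ contains some $B$ with $|B|\le k$ and $L(B)=L(S)$.

This is the consistency property of the scenario approach, under which the risk can be certified directly at order $(k+\ln(1/\delta))/N$ (Garatti & Campi, 2025).

**Example 2.3 (Scenario programs).** Let $L(S)$ be the unique minimizer of a fixed criterion among the hypotheses that no example of $S$ violates. Then (2) holds, with or without convexity. For hard-margin SVM through the origin on separable data in $\mathbb R^d$, Carathéodory's theorem gives $k\le d$.

**Example 2.4 (Compression functions).** A compression function $\mathsf c$ is *preferent* if $\mathsf c(S')\subseteq S\subseteq S'$ implies $\mathsf c(S)=\mathsf c(S')$. It is *non-associative* if examples that leave $\mathsf c(S)$ unchanged when added separately also do so when added together. Given both properties, set $L=\mathsf c$, and say that $z$ violates $h$ when $\mathsf c(h\cup\{z\})\ne h$.

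Preference gives the forward implication in (2). It also shows that no example of $S\setminus\mathsf c(S)$ violates $\mathsf c(S)$. Non-associativity, applied at $\mathsf c(S)$, then gives the reverse implication.

## 3 The Patience Rule

Fix an integer $J\ge0$. The mark of example $i$ is its patience $\theta_i\in\{0,\dots,J\}$, with

$$\mathbb P\{\theta_i\le j\}=2^{j-J}.$$

**Algorithm 1** – P2L with the patience rule

1. **Initialize:** $n_i=0$ for all $i$, $\;T=\{i:\theta_i=0\}$, $\;h=L(T)$
2. **while** some $i\notin T$ has $z_i\in V(h)$ **do**
3. &emsp; $n_i\leftarrow n_i+1$ for all such $i$ &emsp; ▷ Count failures
4. &emsp; $T\leftarrow T\cup\{i:n_i=\theta_i\}$ &emsp; ▷ Pick
5. &emsp; $h\leftarrow L(T)$ &emsp; ▷ Retrain
6. **return** $h,T$

One pass through the loop is a *round*. A round may pick several examples or none. The rule uses only the test $z\in V(h)$, and needs no measure of how bad a violation is. Lemma A.1 shows that it is a P2L instance. Hence (1) holds for every $L$, consistent or not.

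## 4 Number of Picks and Main Results

**Theorem 4.1 (One rule for all consistent algorithms).** *Let $L$ be consistent on $D$ with support number at most $k$. Algorithm 1 stops within $kJ$ rounds, returns $L(D)$, and satisfies*

$$\mathbb E|T|\le N2^{-J}+2k^2J,$$

*where the expectation is over the marks. With $J=\lceil\log_2N\rceil$, which does not depend on $k$, this gives $\mathbb E|T|\le1+2k^2\lceil\log_2N\rceil$.*

**Theorem 4.2 (No rule does better).** *There are constants $c,C>0$ such that, for all $k\ge7$ and $N\ge\max\{k^5,C\}$, there is a linear scenario program with the following property. For every P2L instance on its decision space, there is a distribution of i.i.d. constraints under which:*

1. *the solver, with ties broken by minimum norm, is almost surely consistent on $D$ with support number at most $k$;*
2. *$\mathbb P\{|T|\ge c\,k^2\ln N\}\ge1/2$.*

The proofs are in Appendices A and B. In Theorem 4.2, the instance may be designed with full knowledge of the program and may use any inner algorithm. Its output need not be optimal, or even feasible for the picked examples. The stated number of picks is needed merely to stop.

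By Example 2.4, Theorem 4.1 also applies to every preferent and non-associative compression of size at most $k$. The exponent two cannot be lowered in this smaller class either.

**Proposition 4.3.** *For infinitely many $k$, there are an integer $N$ and a preferent, non-associative $\mathsf c$ of size at most $k$ such that every P2L instance that always returns $\mathsf c(D)$ has $\mathbb E|T|\ge k^{2-o(1)}$ on some dataset of size $N$.*

## 5 Application to Linear Classification

Let the examples lie in $\mathbb R^d\times\{\pm1\}$ and be strictly separable by a hyperplane through the origin. We allow P2L to return *any* classifier, whose violators are the examples it misclassifies.

**Theorem 5.1.** *There are constants $c,C>0$ such that, for $d\ge3$ and $N\ge Cd$,*

$$c\,d\ln\frac Nd\;\le\;\inf_{\text{instances}}\;\sup_{\text{separable distributions}}\mathbb E|T|\;\le\;3d+4d\Big\lceil\log_2\frac Nd\Big\rceil .$$

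*The lower bound for $d=3$ holds for affinely separable data in the plane.*

The upper bound runs the patience rule with SVM for $2J+1$ rounds and takes a majority vote, in the manner of distributed boosting (Daumé et al., 2012). The main content is the lower bound. An SVM is determined by $d$ examples, yet no selection rule keeps the number of picks bounded independently of $N$ over all separable distributions.

## 6 Application to the Removal of Degeneracy

The two-sided bounds of Campi & Garatti (2023) assume non-associativity. A consistent algorithm may lack this property when several minimal subsets give the same solution, a situation known as degeneracy. Theorem 4.1 supplies the property without changing the model. The next theorem shows that its cost is optimal, up to the logarithm, among all ways of doing so.

**Theorem 6.1.** *Let $k\ge6$ and $K=\lfloor k/3\rfloor$. There is a linear scenario program whose solver $L$ is consistent with support number at most $k$ on every dataset, and for which the following holds. Every preferent and non-associative $\mathsf c$ with $L(\mathsf c(S))=L(S)$ for all $S$ has size at least $K(K-1)/6$ on some dataset of at most $k^2$ examples. If $\mathsf c$ uses marks or a seed, the same holds for its expected size.*

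Some dependence on the number of examples is also needed for any tie-breaking rule. An *LP-type problem* is a finite set $X$ with a nondecreasing function $w$ from $2^X$ to a totally ordered set. It must satisfy locality: if $S\subseteq S'$ and $w(S)=w(S')$, then any element that raises $w(S')$ also raises $w(S)$.

A *basis* is a set whose proper subsets all have smaller value, and the *dimension* is the largest size of a basis. The problem is *non-degenerate* if distinct bases have distinct values. An LP-type problem $(X,w')$ *refines* $(X,w)$ if $w(S)<w(S')$ implies $w'(S)<w'(S')$.

**Theorem 6.2.** *For every $r$ there is an LP-type problem of dimension at most two whose non-degenerate refinements all have dimension greater than $r$.*

## 7 Conclusions, Limitations and Future Research

For consistent algorithms, one selection rule preserves the full-data model and is worst-case optimal in the range of Theorem 4.2. The price of obtaining a compression by picking is then $\Theta(k^2\ln N)$.

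**Scope.** Consistent algorithms already have a direct certificate, and Theorem 4.1 does not improve on it. They provide a setting in which the loss due to P2L can be measured exactly. We prove no bound on $|T|$ for inconsistent algorithms, such as gradient descent on a neural network. The lower bounds use specially constructed distributions, have large unoptimized constants, and do not cover pretraining on data excluded from the count.

**Ambient dimension.** The program of Theorem 4.2 has order $k^2$ variables. For recovering the exact SVM in $\mathbb R^d$, our results leave the optimal count between $d\ln(N/d)$ and $d^2\ln N$.

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2006.

Ambainis, A., Kokainis, M., and Kothari, R. Nearly optimal separations between communication (or query) complexity and partitions. *CCC*, 2016.

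Assadi, S., Karpov, N., and Zhang, Q. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

Braverman, M., Kol, G., Moran, S., and Saxena, R. R. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.

Campi, M. C. and Garatti, S. Compression, generalization and learning. *JMLR*, 24(339), 2023.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

Daumé III, H., Phillips, J. M., Saha, A., and Venkatasubramanian, S. Efficient protocols for distributed classification and optimization. *ALT*, 2012.

Davis, M. W. Groups generated by reflections and aspherical manifolds not covered by Euclidean space. *Annals of Mathematics*, 1983.

Garatti, S. and Campi, M. C. Non-convex scenario optimization. *Mathematical Programming*, 2025.

Gärtner, B., Matoušek, J., Rüst, L., and Škovroň, P. Violator spaces: structure and algorithms. *Discrete Applied Mathematics*, 2008.

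Gärtner, B. and Welzl, E. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

Kane, D., Livni, R., Moran, S., and Yehudayoff, A. On communication complexity of classification problems. *COLT*, 2019.

Matoušek, J. Removing degeneracy in LP-type problems revisited. *Discrete & Computational Geometry*, 2009.

Matoušek, J. and Škovroň, P. Removing degeneracy may require a large dimension increase. *Theory of Computing*, 2007.

Osajda, D. A construction of hyperbolic Coxeter groups. *Commentarii Mathematici Helvetici*, 2013.

Paccagnan, D., Campi, M. C., and Garatti, S. The Pick-to-Learn algorithm: empowering compression for tight generalization bounds and improved post-training performance. *NeurIPS*, 2023.

Paccagnan, D., Marks, D., Campi, M. C., and Garatti, S. Pick-to-Learn for systems and control. arXiv:2512.04781, 2025.

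Paccagnan, D. and Tirlea, M. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

# Appendix

## A Proofs of the Upper Bounds

### A.1 The rule as a sequence of total orders

**Lemma A.1.** *Algorithm 1 is a P2L instance with $h_T=L(T)$.*

*Proof.* Attach to each list a sequence of hypotheses $g_1,g_2,\dots$, all equal to $L(\emptyset)$ for the empty list. The *due round* of $(z,\theta)$ is the least $\sigma\ge0$ such that $z$ violates $\theta$ of $g_1,\dots,g_\sigma$. It is $\infty$ if there is no such $\sigma$.

Rank earlier due rounds higher, break ties by a fixed order, and put Stop between the finite and the infinite due rounds. When an example with due round $\sigma$ is appended, keep $g_1,\dots,g_\sigma$ and replace all later terms by the new $L(T)$. The sequence is eventually equal to $L(T)$, so every violator of $L(T)$ lies above Stop.

Suppose inductively that the last pick had due round $\sigma$ (initially, $\sigma=0$), and that $g_1,\dots,g_\sigma$ are the hypotheses tested in the first $\sigma$ rounds of Algorithm 1. The unpicked examples with due round $\sigma$ are exactly those still to be added in that round, and they are picked next. After that, Algorithm 1 tests $L(T)$ until its next addition, which occurs at the least remaining due round. It stops exactly when no finite due round remains. ∎

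### A.2 A leave-one-out bound for the whole run

Let $T_\rho$ be the picked set at the start of round $\rho$, and let $h_\rho=L(T_\rho)$. Extend both sequences as constants after termination. They still follow the update in lines 3–5.

**Lemma A.2.** *Under the assumptions of Theorem 4.1, $\mathbb E|T_{Q+1}|\le N2^{-J}+2kQ$ for every $Q\ge0$.*

*Proof.* Call $i\in S$ *essential for $S$* if $L(S\setminus\{i\})\ne L(S)$. If $B\subseteq S$ and $L(B)=L(S)$, then (2) shows that $L$ is constant between $B$ and $S$. Every essential index therefore lies in $B$, and $S$ has at most $k$ of them.

Fix $i$. Let $T'_\rho,h'_\rho$ describe the run on $D\setminus\{z_i\}$ with the same remaining marks. Define

$$m_i=\#\{\rho\le Q:z_i\in V(h'_\rho)\}.$$

This variable is independent of $\theta_i$. The two runs coincide until $i$ is picked, so

$$i\in T_{Q+1}\iff m_i\ge\theta_i.\tag{3}$$

We claim that

$$m_i\ge\theta_i+1\implies i\text{ is essential for some }T_\rho\text{ with }\rho\le Q.\tag{4}$$

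If the hypotheses of the two runs agree before round $\rho$, then $T_\rho\setminus\{i\}=T'_\rho$. Hence $i$ is essential in the first round at which they disagree. Let $\rho^*\le Q$ be the round in which $z_i$ violates $h'_\rho$ for the $(\theta_i+1)$-th time. If there is no earlier disagreement, then $T_{\rho^*}=T'_{\rho^*}\cup\{i\}$, and (2) forces a disagreement at $\rho^*$. This proves (4).

The probabilities $p_j=\mathbb P\{\theta_i=j\}$ satisfy $p_0=2^{-J}$ and $p_{j+1}\le2p_j$. By (3) and independence,

$$\mathbb P\{i\in T_{Q+1}\}=\sum_{j=0}^Jp_j\,\mathbb P\{m_i\ge j\}\le2^{-J}+2\,\mathbb P\{m_i\ge\theta_i+1\}.$$

Sum over $i$ and use (4). At most $kQ$ indices are essential for one of $T_1,\dots,T_Q$. ∎

### A.3 Proof of Theorem 4.1

At termination no unpicked example violates $L(T)$, so $L(T)=L(D)$ by (2).

Choose $W\subseteq D$ with $|W|\le k$ and $L(W)=L(D)$. In every round, some element of $W\setminus T$ violates $L(T)$. Otherwise $L(T)=L(T\cup W)=L(D)$, and by (2) the algorithm would have stopped. Each element of $W$ is an unpicked violator in at most $J$ rounds. There are thus at most $kJ$ rounds, and Lemma A.2 with $Q=kJ$ completes the proof. ∎

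### A.4 Upper bound in Theorem 5.1

Let $L$ minimize $\|w\|^2$ subject to $y\langle w,x\rangle\ge1$, with violators defined by these constraints. Set $J=\lceil\log_2(N/d)\rceil$ and $Q=2J+1$. In Lemma A.1, replace due rounds greater than $Q$ by $\infty$. Let $h_T$ be the majority vote of the classifiers $g_1,\dots,g_Q$.

An example misclassified by $h_T$ violates at least $J+1$ of them, so it lies above Stop. This is therefore a P2L instance, and it picks $T_{Q+1}$. Lemma A.2 with $k=d$ gives $\mathbb E|T|\le d+2d(2J+1)$. ∎

## B Proofs of the Lower Bounds

We build a random planar block of examples with a hidden location. We show that reaching this location takes logarithmically many picks, and then combine many blocks.

### B.1 A planar block

**Lemma B.1.** *For every $n\ge0$ there are distinct points $x_{\omega,e}\in\mathbb R^2$, indexed by $\omega\in\{0,1\}^n$ and $e\in\{0,1\}$, with the following property. For every $(\pi,e)$ there is a non-vertical line such that:*

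- *$x_{\pi,e}$ is strictly above it and $x_{\pi,1-e}$ is strictly below it;*
- *for $\omega\ne\pi$, both points of $\omega$ are strictly above it if $\omega$ first differs from $\pi$ at an odd position, and strictly below it otherwise.*

*Proof.* For $n=0$, take the points $(\pm1,0)$ and the lines $v=\pm u$ in the $(u,v)$-plane.

Given the configuration for $n-1$, reflect it in the horizontal axis. This accounts for the change of parity when a bit is prepended. Make two copies, one for each value of the new first bit, using the maps

$$(u,v)\mapsto(s+\eta u,\;s\eta u+\eta^2v),\qquad s=\pm1,\quad\eta>0.$$

These maps preserve the relations "above" and "below". As $\eta\to0$, the points of copy $s$ tend to $(s,0)$ and its lines tend to $v=su-1$. The point $(-s,0)$ is strictly above that line. A sufficiently small $\eta$ completes the induction. ∎

Take $n=2r$ and write words as $\omega=(b_1,a_1,\dots,b_r,a_r)$. A *node* is a string of fewer than $r$ pairs. Draw independent fair bits $\alpha(v),\beta(v)$ for each node $v$, and $\gamma(\omega)$ for each word $\omega$.

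A word is *positive* if each $a_j$ equals $\alpha$ at the preceding node. Its bits $b_j$ are free. A word is *negative* if each $b_j$ equals $\beta$ at the preceding node. Its bits $a_j$ are free. Exactly one word $\pi$ is both positive and negative. The *depth* of a word is the number of initial pairs that it shares with $\pi$.

A block has $2^{r+1}$ *slots*, one for each choice of a sign and $r$ free bits. Each slot determines a word $\omega$ and holds one example:

- a positive slot holds $(x_{\omega,\gamma(\omega)},+1)$;
- in a *clean* block, a negative slot holds $(x_{\omega,1-\gamma(\omega)},-1)$;
- in a *spoiled* block, a negative slot holds $(x_{\omega,\gamma(\omega)},-1)$.

A positive word other than $\pi$ first differs from $\pi$ at an odd position, and a negative one at an even position. By Lemma B.1, a clean block is strictly separable. A spoiled block contains one point with both labels.

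We will also use a coupling. *Starting from a clean block and changing only the negative example at $\pi$, by moving it onto the positive point, produces the law of a spoiled block.* Indeed, for negative $\omega\ne\pi$, the bit $\gamma(\omega)$ is fair and is used by no other slot.

To form a dataset, take several independent blocks and draw $N$ independent uniform *tickets* from the set of all slots. Each ticket yields the example in its slot, together with the identity of its block. Given the blocks, these examples are i.i.d.

### B.2 Reaching the hidden word

**Lemma B.2.** *Fix any P2L instance, and fix which blocks are spoiled. For each block and each $t\ge1$, the probability that one of the first $t$ picks from that block has depth $r$ is at most $2^{4t-r/2}$.*

*Proof.* Condition on the tickets, marks, seed, other blocks, and the bits $\gamma$ of this block. Only $\alpha$ and $\beta$ remain random. The marked example of a ticket $i$ is a fixed function of $i$ and its word $\omega_i$. Break ties between identical marked examples by the ticket index.

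*Step 1: removing the other blocks.* At the start, or just after a pick from this block, consider how the run would continue using only examples from other blocks. This gives a known sequence of orders and selections, ending with Stop.

Rank each possible pair $(i,\omega)$ by the first step at which it would beat that selection, with earlier steps ranked higher. Break ties by the order used at that step, and put last the pairs that never win. The next actual pick from the block, if any, is the highest unpicked pair $(i,\omega_i)$. This pair also determines all intervening picks.

It therefore suffices to study a process that repeatedly picks the highest unpicked pair of this block, under an order determined by its earlier picks.

*Step 2: exposing the bits.* For $0\le j\le r$, let $v_j$ consist of the first $j$ pairs of $\pi$. Let $\mathcal F_j$ be generated by $v_j$ and the bits at all nodes that do not have $v_j$ as a prefix. Put $\mathcal F_{r+1}=\mathcal F_r$.

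These $\sigma$-fields increase. The field $\mathcal F_j$ determines which tickets have depth less than $j$, and it determines their words. Given $\mathcal F_j$, the unexposed bits are independent and fair.

*Step 3: the probability of a given history.* Define the *level* after $s$ picks as one plus their largest depth. Fix a candidate sequence of levels $0=j_0\le j_1\le\dots\le j_s\le r+1$, with increments $\Delta_\ell=j_\ell-j_{\ell-1}$. We show that its probability is at most

$$\prod_{\ell=1}^sq(\Delta_\ell),\qquad q(0)=1,\quad q(\Delta)=4\cdot2^{-\Delta}\ \ (\Delta\ge1).\tag{5}$$

Consider an auxiliary process that uses the same rule for its orders, but at step $\ell$ considers only tickets of depth less than $j_\ell$. Let $E_\ell$ be the event that it finds a ticket to pick and that, if $\Delta_\ell\ge1$, this ticket has depth $j_\ell-1$. Its first $\ell$ steps and the events $E_1,\dots,E_\ell$ are $\mathcal F_{j_\ell}$-measurable. If the true process has the candidate levels, then the two processes coincide and all the $E_\ell$ occur.

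Suppose that $\Delta_\ell\ge1$, and condition on $\mathcal F_{j_{\ell-1}}$. The current order of the auxiliary process is now fixed. All tickets of depth at least $j_{\ell-1}$ are unpicked. On $E_\ell$, the highest of them has depth at least $j_\ell-1$: it is either the auxiliary pick or a ticket too deep to be considered.

Among these tickets, the highest positive one and its word depend only on the unexposed bits $\alpha$. It has depth at least $j_\ell-1$ only if $\Delta_\ell-1$ unexposed bits $\beta$ take prescribed values. This has probability $2^{-(\Delta_\ell-1)}$. The same holds for the highest negative ticket, with $\alpha$ and $\beta$ exchanged. Thus $\mathbb P(E_\ell\mid\mathcal F_{j_{\ell-1}})\le q(\Delta_\ell)$, which proves (5).

*Step 4: summing.* Reaching depth $r$ means reaching level $r+1$. Since $\sum_{\Delta\ge0}q(\Delta)2^{\Delta/2}<11$, the required probability is at most

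$$\sum_{s=1}^t\;\sum_{\Delta_1+\dots+\Delta_s=r+1}\;\prod_\ell q(\Delta_\ell)\;\le\;2^{-(r+1)/2}\sum_{s=1}^t11^s\;\le\;2^{4t-r/2}.\qquad∎$$

From now on, $r\ge32$ and $t=\lfloor r/16\rfloor$. The probability in Lemma B.2 is then at most $2^{-8}$.

### B.3 Lower bound in Theorem 5.1

Use $G=\lfloor d/3\rfloor$ clean blocks. Embed a point $x$ of block $g$ as $(x,1)$ in the $g$-th triple of coordinates, with zeros elsewhere. The data are strictly separable through the origin.

Take $r=\lfloor\log_2(N/(8G))\rfloor$, which is at least $32$ for large $C$. Each slot receives at least four tickets on average. In a given block, both slots at $\pi$ are therefore occupied with probability at least $1-2e^{-4}>0.96$.

Suppose that they are, and compare the run with the one obtained by flipping $\gamma(\pi)$. Only the examples at $\pi$ change. If neither run picks one of them, the runs make the same selections and return the same classifier. This classifier must be correct on the unpicked examples of both datasets. That is impossible, because these include the same point with opposite labels.

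The flip preserves the probability law, so an example of depth $r$ is picked with probability at least $0.48$. By Lemma B.2, the block contributes at least $t$ picks with probability greater than $0.4$. Hence $\mathbb E|T|\ge0.4\,Gt\ge c\,d\ln(N/d)$ on average over the blocks, and so for some fixed choice of them. ∎

### B.4 Proof of Theorem 4.2

**The program.** Let $K=\lfloor k/7\rfloor$. A decision consists of a probability vector $\lambda\in\mathbb R^K$ and vectors $w_{j,i}\in\mathbb R^3$ for $j,i\le K$. The example $(j,i,x,y)$ imposes the constraint

$$y\,\langle w_{j,i},(x,1)\rangle\ge\lambda_j.$$

The solver minimizes $\sum_jj\lambda_j$ and then the norm. We call $j$ a *group*, and place one block at each position $(j,i)$.

On a feasible dataset $S$, let $j(S)$ be the first group in which the sampled part of every block is strictly separable. The solution has $\lambda_{j(S)}=1$, the SVM vectors in that group, and $w=0$ elsewhere.

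By Helly's theorem in $\mathbb R^3$, four examples suffice to exclude each earlier group. Three examples determine each of the $K$ SVM vectors. The support number is thus at most $7K\le k$, and consistency follows from Example 2.3.

**The distributions.** Set $r=\lfloor(\log_2N)/10\rfloor$, which is at least $32$ for large $C$. Set $M=K^2t/32$, so that $M\ge c\,k^2\ln N$.

Draw $K^2$ clean blocks and independent uniform positions $p_1,\dots,p_K\in\{1,\dots,K\}$. Define $K+1$ experiments with the same tickets, marks and seed, using the coupling of Appendix B.1:

- in experiment $0$, every block $(j,p_j)$ is spoiled;
- in experiment $j\ge1$, all these blocks except $(j,p_j)$ are spoiled.

Experiments $j\ge1$ are feasible. Experiment $0$ serves only for comparison. Let $A_j$ be the event that experiment $j$ stops with at most $M$ picks.

**Experiment 0 runs for a long time.** Since $K^4\le N^{4/5}/7^4$ and $2^r\le N^{1/10}$, the mean number of tickets per slot satisfies

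$$\mu=\frac{N}{2^{r+1}K^2}\ge1000\,K^22^r>2M.$$

By Chebyshev's inequality, the $2K$ slots at the hidden words of the blocks $(j,p_j)$ all have more than $M$ tickets, except with probability $8K/\mu<1/100$. Call this event $E$.

Every decision has some $\lambda_j>0$, so it violates one of the two contradictory examples of group $j$. All copies of that example must be picked before P2L can stop with this decision. On $E$, experiment $0$ therefore makes more than $M$ picks.

**Separating the experiments.** On $A_j\cap E$, the runs $0$ and $j$ diverge after a common initial list of length at most $M$. Their datasets differ only at the hidden word of block $(j,p_j)$. At the first divergence, one of the runs must pick an example at that word.

Apply Lemma B.2 to both experiments. Except with probability $2\cdot2^{-8}$, the common list contains at least $t$ picks from block $(j,p_j)$.

In experiment $j$, list the blocks of group $j$ in the order in which they receive their $t$-th pick, omitting those that never do. This experiment does not depend on $p_j$. So $p_j$ has rank at most $K/4$ in the list with probability at most $1/4$. If its rank is larger and its $t$-th pick lies in the common list, then the common list contains at least $Kt/4$ picks from group $j$.

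Let $N_j$ count the picks from group $j$ among the first $\lfloor M\rfloor$ picks of experiment $0$. Since $1/100+2^{-7}<1/8$, we have shown that

$$\mathbb P\{N_j\ge Kt/4\}\ge\mathbb P(A_j)-\tfrac38 .$$

Consequently,

$$\frac{K^2t}{32}=M\ge\sum_j\mathbb EN_j\ge\frac{Kt}4\sum_j\Big(\mathbb P(A_j)-\frac38\Big).$$

Hence $\mathbb P(A_j)\le1/2$ for some $j$. The same inequality holds for some fixed choice of the blocks and positions. That choice defines the required distribution. ∎

### B.5 Proof of Proposition 4.3

Ambainis et al. (2016) construct total functions $f:\{0,1\}^n\to\{0,1\}$, for an unbounded sequence of values $\kappa$, with two properties. The cube has a partition into subcubes on which $f$ is constant, each fixing at most $\kappa$ coordinates. Every randomized algorithm computing $f$ with error at most $1/3$ needs $\kappa^{2-o(1)}$ queries.

Let $\mathcal Z=\{1,\dots,n\}\times\{1,2\}\times\{0,1\}$. For a multiset $S$, let $x_i(S)=1$ when exactly one of $(i,1,1)$ and $(i,2,1)$ occurs in $S$. Find the subcube containing $x(S)$, and call these two elements *relevant* for each coordinate $i$ that it fixes. Let $\mathsf c(S)$ keep one copy of each relevant element that occurs.

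Adding or removing elements without changing which relevant ones occur preserves the subcube and the compression. In particular, $S$ and $\mathsf c(S)$ give the same subcube, so $\mathsf c(S)$ determines $f(x(S))$. It also follows that adding an absent relevant element changes the compression. Thus $\mathsf c$ is preferent and non-associative, with size at most $k=2\kappa$.

Given $x$, draw fair bits $a_i$ and let $D$ consist of the $N=2n$ elements $(i,1,a_i)$ and $(i,2,a_i\oplus x_i)$. Then $x(D)=x$. Assign marks to all elements of $\mathcal Z$ in advance. Simulate each P2L step by scanning its order downward, querying $x_i$ when an element with index $i$ is first encountered.

Whatever the past, that element is present with probability $1/2$, in which case it is picked. The simulation thus computes $f(x)$ with at most $2\,\mathbb E|T|$ expected queries. Truncation by Markov's inequality gives $6\max_D\mathbb E|T|\ge\kappa^{2-o(1)}$. ∎

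## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

Use a probability vector $\lambda\in\mathbb R^{K+1}$ and scalars $w_{j,i}$. The examples are the constraints $s\,w_{j,i}\ge\lambda_j$ for $j,i\le K$ and $s=\pm1$. Minimize $\sum_jj\lambda_j$ and then the norm.

The solution selects the first group in which no position has both signs, and group $K+1$ is always available. Two examples exclude each earlier group, and at most $K$ determine the rest of the solution. The support number is at most $3K\le k$.

Fix the seed and one mark for each possible example. Draw $S$ as follows. In each group $j\le K$, a uniform position $p_j$ receives both signs. Every other position independently receives nothing, $+$ alone, or $-$ alone, each with probability $1/3$.

Fix $j$ and choose $i\ne p_j$ uniformly. Condition on the unordered pair $\{a,b\}=\{i,p_j\}$ and on the part $S_0$ of $S$ outside these two positions. Let $S_a$ and $S_b$ be obtained from $S_0$ by adding both signs at $a$ and at $b$, respectively.

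Suppose that neither sign at $b$ changes $\mathsf c(S_a)$ and neither sign at $a$ changes $\mathsf c(S_b)$. By non-associativity, both compressions equal that of the set containing all four added examples. Their common value lies in $S_a\cap S_b=S_0$, so by preference it equals $\mathsf c(S_0)$. Then $L(S_0)=L(S_a)$. This is false, because the first solution selects group $j$ and the second selects group $K+1$.

So, with conditional probability at least $\frac12\cdot\frac13$, position $(j,i)$ holds a single example whose removal changes the compression. By preference, this example belongs to $\mathsf c(S)$. Summing over the $K(K-1)$ positions gives $\mathbb E|\mathsf c(S)|\ge K(K-1)/6$. Average over the marks and seed, and then fix $S$. ∎

### C.2 Proof of Theorem 6.2

We use a homological obstruction, following the topological approach of Matoušek (2009). The construction iterates the cubical form of the reflection construction of Davis (1983), in the manner of Osajda (2013). Homology is taken modulo two.

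Consider a finite family $(A_x)_{x\in X}$ of nonempty subsets of a finite set $I$. Write $A(S)=\bigcap_{x\in S}A_x$, with $A(\emptyset)=I$. Its *nerve* is $\mathcal N=\{S:A(S)\ne\emptyset\}$. Call the family *2-generated* if every $S$ contains some $B$ with $|B|\le2$ and $A(B)=A(S)$.

**Lemma C.1.** *For every $r\ge0$ there is a 2-generated family with $\tilde H_r(\mathcal N)\ne0$.*

*Proof.* For $r=0$, take two disjoint singletons. Given a family for $r$, form a new family in $\{0,1\}^I$. For each $x$, it contains every subcube whose set of free coordinates is $A_x$.

If some of these subcubes have empty intersection, two of them fix a coordinate differently and are already disjoint. Otherwise, their intersection is a subcube with free set $A(S)$, where $S$ collects the corresponding indices $x$. At most two of them already give this free set, and hence the same intersection. The new family is therefore 2-generated.

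Let $\Sigma$ be the union of the simplices on the sets $A_x$. Let $Y$ be the union of the faces of $[0,1]^I$ whose free sets belong to $\Sigma$. By the nerve theorem, $\Sigma$ is homotopy equivalent to the old nerve and $Y$ to the new one.

Define two maps on chains:

- send a simplex $\tau\in\Sigma$, including the empty one, to the sum of all faces with free set $\tau$;
- send a face to its free set if it contains the origin, and to zero otherwise.

The first commutes with boundaries because, for $e\in\tau$, each face with free set $\tau\setminus\{e\}$ bounds exactly one face with free set $\tau$. The second does so because a face through the origin has exactly one facet through the origin for each free coordinate, and other faces have none. Their composition is the identity. Hence $\tilde H_r(\Sigma)$ embeds in $H_{r+1}(Y)$. ∎

For the family of Lemma C.1, set $w(S)=-|A(S)|$. This function is nondecreasing. It is local, because nested sets of equal value have equal intersections. Its dimension is at most two.

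Let $w'$ be a non-degenerate refinement. By non-degeneracy and locality, each level set of $w'$ is an interval $\{S:B\subseteq S\subseteq F_B\}$, where $B$ is a basis and $F_B=\{x:w'(B\cup\{x\})=w'(B)\}$.

The sublevel sets of $w'$ are simplicial complexes, and $\mathcal N=\{w<0\}$ is one of them. So $\mathcal N$ is built by adding these intervals one at a time. The relative chain complex of an interval is acyclic if $B\ne F_B$. Otherwise it has a single generator, in degree $|B|-1$. Since $\tilde H_r(\mathcal N)\ne0$, the long exact sequences of these additions force some basis of $w'$ to have $r+1$ elements. ∎
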